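# Fast Sparse Logistic Regression with Adversarial Labels and Unbounded Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

Online logistic regression admits regret of order $s\log(dBT)$ against $s$-sparse vectors of norm $B$ in dimension $d$, but the known forecasters with this guarantee enumerate supports. Existing polynomial-time methods pay polynomially in $d$ or $T$, or need i.i.d. labels and pay for a curvature constant that vanishes as $B$ grows. We remove these costs for log-concave features. We propose *Multi-stage Centered Defensive Forecasting*, a deterministic polynomial-time algorithm whose only parameter is $T$. With high probability over the features, its regret is $O\big((s/\kappa)\log^6(dT)\big)$ for every label sequence and every $s$-sparse comparator of any norm. Here $\kappa$ is the Lasso compatibility constant of the unknown covariance. For isotropic Gaussian features this is optimal up to logarithmic factors, whereas every proper algorithm has regret $\Omega(\sqrt T)$. As a consequence, misspecified sparse logistic regression can be solved in polynomial time with excess risk $\tilde O(s/(\kappa T))$ at every signal strength.

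## 1 Introduction

Logistic regression is the standard model for the probability of a binary outcome, and it is often fitted online with more features than observations. In round $t$ the learner sees $x_t\in\mathbb R^d$, outputs a logit $z_t$, and then sees $y_t\in\{0,1\}$. Let $\psi(z)=\ln(1+e^z)$ and $\ell(z,y)=\psi(z)-yz$. The goal is to control

$$
\mathrm{Reg}_T(u)=\sum_{t=1}^T\ell(z_t,y_t)-\sum_{t=1}^T\ell(\langle x_t,u\rangle,y_t) \tag{1}
$$

for all $u$ with $s\ll d$ nonzero coordinates.

The closest results come from two lines of work. The first concerns the norm $B$ of $u$. Bayesian mixtures have regret $O(d\log(BT))$ (Kakade & Ng, 2005; Foster et al., 2018; Di Gennaro et al., 2026), and Qian et al. (2024) remove $B$ when the features are known in advance. Mixing over supports replaces $d$ by about $s\log d$, but takes $\binom ds$ forecasters.

The second line obtains fast sparse rates efficiently, by restarting a first-order method around a sparse estimate (Agarwal et al., 2012; Gaillard & Wintenberger, 2018). Its $\tilde O(s)$ bounds need i.i.d. labels, and they are divided by a strong convexity constant. For the logistic loss that constant is of order $B^{-3}$ even with Gaussian features (see Chardon et al., 2024), so the bounds are weakest when the labels are most predictable. Gaillard & Wintenberger point out that fast sparse rates for adversarial data had been reached only by inefficient procedures, and their own efficient adversarial bound remains polynomial in $d$ or $T$.

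This leaves the following question. *Can a polynomial-time algorithm achieve regret $s\,\mathrm{polylog}(dT)$ in (1), with no model for the labels and no bound on the comparator?* To our knowledge, this was open even for standard Gaussian features and i.i.d. misspecified labels. We answer it positively for log-concave features under the compatibility condition. Table 1 compares the guarantees, and Appendix A discusses further work and the origin of our tools.

**Table 1.** Regret against $s$-sparse comparators of Euclidean norm $B$, for standard Gaussian features. Here $\mu_B$ stands for curvature constants that vanish as $B\to\infty$. The first three rows also apply to arbitrary bounded features.

| Method | Reference | Labels | Regret | Time |
|---|---|---|---|---|
| Exponentiated gradient | Kivinen & Warmuth (1997) | arbitrary | $\tilde O(B\sqrt{sT})$ | polynomial |
| Bayesian mixture | Foster et al. (2018) | arbitrary | $O(d\log(dBT))$ | polynomial, also in $B$ |
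| Mixture over supports | from the previous row | arbitrary | $O(s\log(dBT))$ | at least $\binom ds$ |
| Sparse restarts | Agarwal et al. (2012); Gaillard & Wintenberger (2018) | i.i.d. | $\tilde O(s/\mu_B)$ | polynomial |
| MC-DF | Theorem 3.1 | arbitrary | $O(s\log^6(dT))$ | polynomial |

Our contributions are as follows.

1. We propose MC-DF and prove a regret bound that is linear in $s$, polylogarithmic in $d$ and $T$, and free of $B$. It holds for all label sequences at once, including those chosen with knowledge of future features.
2. We deduce a fast excess risk bound for misspecified sparse logistic regression, and a mistake bound for sparse halfspaces under adversarial corruption.
3. We show that the regret is optimal up to logarithmic factors, and that no algorithm which commits to a weight vector before seeing $x_t$ can match it.

**Notations.** We write $\sigma=\psi'$ for the sigmoid, $p_t=\sigma(z_t)$, $\xi_t=y_t-p_t$ and $v_t=p_t(1-p_t)$. The map $\mathrm{clip}$ projects onto $[-1,1]$. Throughout, $d,T\ge2$, $\delta\in(0,1)$ and $L=\ln(2dT/\delta)$. The constants $c,C$ and those hidden in $\lesssim$ depend only on $c_0$ from Assumption 1. The notation $\tilde O$ hides powers of $L$.

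## 2 Regular Features and Sparse Comparators

### 2.1 Assumption and Cone Constant

For a positive definite $\Sigma$, let $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$. The words *unit* and *orthonormal* always refer to this geometry.

**Assumption 1.** The features are i.i.d. copies of a random vector $x$. There are $c_0\in(0,1)$ and a positive definite $\Sigma$ with $\Sigma_{jj}\le1$ such that, for every orthonormal pair $(\theta,\theta')$:

1. $\mathbb E\exp(c_0|\langle x,\theta\rangle|)\le2$;
2. $\mathbb P(|\langle x,\theta\rangle|\le h)\le h/c_0$ for all $h>0$;
3. $(\langle x,\theta\rangle,\langle x,\theta'\rangle)$ has density at least $c_0$ on $[-c_0,c_0]^2$.

Conditions of this kind are used by Diakonikolas et al. (2020) and Chardon et al. (2024). The learner knows neither $\Sigma$ nor $c_0$. Note that $\|w\|_\Sigma\le\|w\|_1$.

**Definition 1.** The cone constant of $u\ne0$ is

$$
\Psi(u)=\sup\big\{\|\Delta\|_1/\|\Delta\|_\Sigma:\ \Delta\neq0,\ \|u+\Delta\|_1\le\|u\|_1\big\}.
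$$

It is invariant under rescaling of $u$, and

$$
\|u\|_1\le\Psi(u)\|u\|_\Sigma,\qquad \|u\|_0\le\Psi(u)^2. \tag{2}
$$

For the first inequality, take $\Delta=-u$. For the second, averaging over signs gives a sign vector $\zeta$ on the support of $u$ with $\|\zeta\|_\Sigma^2\le\|u\|_0$. A small multiple of $\zeta$ or of $-\zeta$ is then an admissible $\Delta$.

### 2.2 Illustrative Examples

**Example 2.1 (Log-concave features).** Every centered log-concave law with nonsingular covariance $\Sigma$ and $\Sigma_{jj}\le1$ satisfies Assumption 1 with a universal $c_0$. Indeed, its orthonormal marginals are isotropic and log-concave. In one dimension such laws have density at most $1$ and tails at most $e^{1-t}$. In two dimensions their density is bounded below by a universal constant on the disc of radius $1/9$ (Lovász & Vempala, 2007).

**Example 2.2 (Compatibility).** Let $u$ have support $S$ with $|S|\le s$. Suppose that $\kappa\|\Delta_S\|_1^2\le s\|\Delta\|_\Sigma^2$ whenever $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$. Every $\Delta$ in Definition 1 lies in this cone, so $\Psi(u)^2\le4s/\kappa$. For $\Sigma=I$ one can take $\kappa=1$.

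## 3 Fast Sparse Forecasting

### 3.1 Centered Defensive Forecasting

We first describe one stage. Its input is a finite list $\mathcal W\subset\mathbb R^d$ of *centers*. The associated *tests* are the functions

$$
\varphi(x,z)=\tfrac1{16}\mathrm{clip}(\pm\eta x_j)
\quad\text{and}\quad
\varphi(x,z)=\tfrac1{16}\mathrm{clip}\big(\eta(\langle x,w\rangle-z)\big),
$$

where $j\in[d]$, $w\in\mathcal W$, and $1/\eta$ is a power of two in $[1,T]$. Following defensive forecasting (Vovk et al., 2005), we choose $z_t$ so that the residuals cannot correlate much with any test.

> **Algorithm 1: C-DF$(\mathcal W)$**
>
> Set $W_\varphi=1$ for every test. In each round $t$:
>
> 1. Observe $x_t$. Define
> $$Q_\varphi(z,y)=\exp\big((y-\sigma(z))\varphi(x_t,z)-\psi''(z)\varphi(x_t,z)^2\big)$$
> and $F(z)=\sum_\varphi W_\varphi[Q_\varphi(z,1)-Q_\varphi(z,0)]\big/\sum_\varphi W_\varphi$.
> 2. If $F(\ln T)\ge0$, output $z_t=\ln T$. Otherwise, if $F(-\ln T)\le0$, output $z_t=-\ln T$. Otherwise find $z_t\in[-\ln T,\ln T]$ with $|F(z_t)|\le1/T$ by bisection.
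> 3. Observe $y_t$ and multiply each $W_\varphi$ by $Q_\varphi(z_t,y_t)$.

The function $F$ is $O(1)$-Lipschitz, so $O(\log T)$ bisection steps suffice.

Lemma B.2 shows that C-DF competes with every comparator close to a center. Its bound also has a negative term, the Hellinger distance between the forecasts and the comparator. Thus a comparator that the learner does not clearly beat must resemble the learner's own forecasts, and we can try to recover it from them.

### 3.2 Multi-stage Centered Defensive Forecasting

Let $K=\lfloor\log_2T\rfloor$, $n_k=2^k$ and $I_k=[2^k,2^{k+1})\cap[T]$.

> **Algorithm 2: MC-DF**
>
> Set $\mathcal W_0=\{0\}$. For $k=0,\dots,K$:
>
> 1. Run a fresh copy of C-DF$(\mathcal W_k)$ on the rounds $I_k$. Stop if $k=K$.
> 2. Put $n=n_k$, $\ \nu=\frac1n\sum_{t\in I_k}(2p_t-1)x_t$, and
> $$\mathcal L_k(w)=\sum_{t\in I_k}\big[\psi(\langle x_t,w\rangle)-p_t\langle x_t,w\rangle\big].$$
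> 3. For all $R,\rho\in n^{-1/2}\mathbb Z\cap[-n,n]$ for which the program
> $$\min\big\{\mathcal L_k(w):\ \|w\|_1\le R,\ |\langle\nu,w\rangle-\rho|\le n^{-1/2}\big\}\tag{3}$$
> is feasible, find a feasible point whose value is within $1$ of the optimum.
> 4. Let $\mathcal W_{k+1}$ consist of these points and $0$.

Program (3) fits the forecasts $p_t$ and not the labels. Its linear constraint fixes the scale of $w$, which is the direction in which the logistic loss has almost no curvature.

Each stage solves $O(T^3)$ convex programs over polytopes. Frank–Wolfe solves each one with $O(1+T^3\max_t\|x_t\|_\infty^2)$ linear programs. On the event of Theorem 3.1 we have $\max_t\|x_t\|_\infty\lesssim L$, so the number of arithmetic operations is polynomial in $d$ and $T$.

### 3.3 Main Results for MC-DF

The proofs for this subsection are in Appendix B.

**Theorem 3.1.** Under Assumption 1, there is an event that depends only on the features and has probability at least $1-\delta$, on which the following holds. For every $y_1,\dots,y_T\in\{0,1\}$ and every $u\ne0$, MC-DF satisfies

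$$
\sum_{t=1}^T\ell(z_t,y_t)\le\sum_{t=1}^T\min\big\{\ell(\langle x_t,u\rangle,y_t),\,CL^4\big\}+C\,\Psi(u)^2L^5\ln T. \tag{4}
$$

In particular, in the setting of Example 2.2, $\mathrm{Reg}_T(u)\lesssim(s/\kappa)L^5\ln T$.

**Remark 3.1.** A comparator of very large norm cannot be located to bounded distance from $T$ observations. The proof therefore replaces $u$ in each stage by a shorter vector in the same direction. Its length is set by how well the previous forecasts agree with $u$, so that the negative term of the previous stage pays for the shortening. This continuation occurs only in the analysis, because the grid in (3) covers every length it can select.

**Corollary 3.1 (Misspecified regression).** Let $(x_t,y_t)$ be i.i.d., with features as in Assumption 1 and any conditional law of the label. Let $z_t(x)$ be the output of MC-DF in round $t$ when $x_t=x$, and define $\bar z$ by $\sigma(\bar z(x))=\frac1T\sum_t\sigma(z_t(x))$. For an independent pair $(x,y)$ and every $u\ne0$,

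$$
\mathbb E\,\ell(\bar z(x),y)-\mathbb E\,\ell(\langle x,u\rangle,y)\lesssim\frac{\Psi(u)^2\ln^6(dT)}T.
$$

**Corollary 3.2 (Sparse halfspaces).** Let $\mathrm{Err}(u)=\#\{t:(2y_t-1)\langle x_t,u\rangle\le0\}$. On the event of Theorem 3.1, the number of mistakes of the predictions $\mathbf 1\{z_t>0\}$ is $\lesssim L^4\,\mathrm{Err}(u)+\Psi(u)^2L^6$ for every $u\neq0$.

### 3.4 Lower Bounds

Call an algorithm *proper* if $z_t=\langle x_t,w_t\rangle$, where $w_t$ is chosen before $x_t$ is seen. The next result is proved in Appendix F.

**Proposition 3.1.** Let the features be i.i.d. $N(0,I_d)$.

1. If $s\le d$ and $T\ge3s^{3/2}\ln(2d)$, then for every algorithm some adversary forces $\mathbb E\sup_{\|u\|_0\le s}\mathrm{Reg}_T(u)\ge s\ln(d/s)-\ln2$.
2. If $T$ exceeds an absolute constant, then for every proper algorithm some adversary forces $\mathbb E\sup_{\|u\|_0\le1}\mathrm{Reg}_T(u)\ge c\sqrt T$.

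**Remark 3.2.** The first part is a standard entropy bound. The second is a Gaussian counterpart of the lower bounds for proper learners of Hazan et al. (2014). It applies to online Lasso and to regularized dual averaging, however they are tuned or restarted.

## 4 Conclusion

For log-concave features under the compatibility condition, sparse logistic regression has polylogarithmic regret in polynomial time, whatever the labels and the norm of the comparator. We have not optimized the power of the logarithm or the running time. Our analysis does not cover intercepts or discrete features.

## A Related Work

**Sparse online learning.** For the square loss, Gerchinovitz (2013) proves logarithmic sparsity regret bounds by exponential weighting. With limited feature access and conditions on the design, Kale et al. (2017) give an efficient $\tilde O(T^{2/3})$ bound for arbitrary labels. They and Li et al. (2025) obtain faster rates for well-specified labels. Restarting around a center built from the learner's own output appears in Agarwal et al. (2012) and Gaillard & Wintenberger (2018). Continuation in the regularization level is analyzed by Xiao & Zhang (2013), and Bao et al. (2022) couple it with a stagewise localization radius. We use such a coupling for the length of the comparator.

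**Sparse halfspaces.** Awasthi et al. (2016), Zhang (2018) and Matsumoto & Mazumdar (2024) efficiently recover a sparse direction under adversarial noise, with error at least a constant multiple of the noise rate. Their approximation factors are smaller than the one in Corollary 3.2, but such guarantees do not bound the difference (1). Matsumoto & Mazumdar (2025) estimate the direction in well-specified sparse logistic models with Gaussian features. Fixing the scale by a linear constraint is due to Plan & Vershynin (2013). Ji et al. (2022) use a related constraint to make a convex surrogate robust.

**Tools.** Algorithm 1 is an instance of defensive forecasting with supermartingales (Vovk et al., 2005; Chernov et al., 2010). The proofs also use the self-concordance of the logistic loss (Bach, 2010), Maurey's sampling argument, and the small-ball method (Mendelson, 2015).

## B Proof of Main Results

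### B.1 Inequalities for the Logistic Loss

Define

$$
D(f,z)=\psi(f)-\psi(z)-\sigma(z)(f-z),\qquad
H^2(f,z)=\sum_{\pm}\Big(\sqrt{\sigma(\pm f)}-\sqrt{\sigma(\pm z)}\Big)^2.
$$

These are the Kullback–Leibler divergence and the squared Hellinger distance between two Bernoulli laws. Hence $H$ is a metric, $H^2\le D$, and $H^2(f,z)\le2|\sigma(f)-\sigma(z)|\le2$. Direct substitution gives

$$
\ell(z,y)-\ell(f,y)=(y-\sigma(z))(f-z)-D(f,z). \tag{5}
$$

Since $|\psi'''|\le\psi''$, we have $\psi''(z+g)\ge\psi''(z)e^{-|g|}$. Integrating twice,

$$
D(z+g,z)\ge\psi''(z)\big(e^{-|g|}+|g|-1\big)\ge\psi''(z)\frac{g^2}{2+|g|}. \tag{6}
$$

A step across the origin has large divergence even when $\psi''$ is small at its starting point:

$$
D(a+g,a)\gtrsim\min\{r^2,r\}\qquad\text{if }r>0,\quad 0\le a\le1+r/2,\quad g\le-r. \tag{7}
$$

Indeed, the left side is at least $D(a-r,a)=\int_{a-r}^a(w-a+r)\psi''(w)\,dw$. If $r\le8$, the range of integration lies in $[-8,5]$, where $\psi''\gtrsim1$. If $r>8$, it contains $[-1,0]$, where $w-a+r\ge r/4$.

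Finally, $\ell(z,y)$ equals $\psi(-|z|)$, plus $|z|$ when $z$ has the wrong sign. Also $\sigma(z)\le\psi(z)\le e^z$. Hence, for $0<b\le B$ and $a\in\mathbb R$,

$$
\ell(ba,y)\le\ell(Ba,y)+e^{-b|a|},\qquad H^2(ba,Ba)\le2e^{-b|a|}. \tag{8}
$$

### B.2 Concentration Inequalities for the Features

The following lemma defines the event of Theorem 3.1. It is proved in Appendix E.

**Lemma B.1.** There is a constant $C_0\ge1$ such that the following holds with probability at least $1-\delta$. For every stage $k$ with $n=n_k$, every $\Delta\in\mathbb R^d$, and every unit $\theta$ with $\Psi=\Psi(\theta)$:

**(a)** $\max_t\|x_t\|_\infty\le C_0L$, and $\sum_{t\le T}\big(|\langle x_t,\Delta\rangle|-C_0L\|\Delta\|_\Sigma\big)_+^2\lesssim L^3\|\Delta\|_1^2$.

**(b)** If $n\ge L$, then $\sum_{t\in I_k}|\langle x_t,\Delta\rangle|\lesssim n\|\Delta\|_\Sigma+\sqrt{nL}\,\|\Delta\|_1$.

**(c)** For all $b>0$, $\sum_{t\in I_k}e^{-b|\langle x_t,\theta\rangle|}\lesssim n/b+\Psi^2L$.

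**(d)** If $k<K$ and $0<h\le1$, the number of $t\in I_k$ with $0\le\langle x_t,\theta\rangle\le h$ and $\langle x_t,\Delta\rangle\le-1$ is at least

$$
n\,\mathbb P\Big(\tfrac h3\le\langle x,\theta\rangle\le\tfrac{2h}3,\ \langle x,\Delta\rangle\le-2\Big)-C(\|\Delta\|_1+\Psi)\sqrt{nhL^3}-C\Psi^2L.
$$

The proof of Theorem 3.1, including Appendices C and D, is deterministic on this event. Define

$$
\|\Delta\|_\theta=\max\Big\{\|\Delta\|_\Sigma,\frac{\|\Delta\|_1}{\Psi(\theta)}\Big\},\qquad
E_k(w)=\sum_{t\in I_k}H^2(z_t,\langle x_t,w\rangle).
$$

By (2), $\|\theta\|_\theta=1$. We record two consequences of the lemma. First, by (a), all weights $\lambda_t\in[0,4]$ satisfy

$$
\sum_t\lambda_t\langle x_t,\Delta\rangle^2\lesssim L^2\Big(\sum_t\lambda_t+\Psi^2L\Big)\|\Delta\|_\theta^2. \tag{9}
$$

Second, fix $b>0$ and suppose that $m=n_k/\max\{b,1\}\ge\Psi^2L$. Put

$$
a_t=b\langle x_t,\theta\rangle,\qquad H_t=H(z_t,a_t),\qquad q_t=\sigma(-|a_t|).
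$$

Let $\pi_t=1-p_t$ if $a_t\ge0$, and $\pi_t=p_t$ otherwise. Thus $q_t$ and $\pi_t$ are the probabilities that $a_t$ and $z_t$ give to the label that is less likely under $a_t$. By (c) and $q_t\le1$, we have $\sum_{I_k}q_t\lesssim m$. Therefore

$$
|\sqrt{\pi_t}-\sqrt{q_t}|\le H_t,\qquad v_t\le\pi_t\le2q_t+2H_t^2,\qquad
\sum_{t\in I_k}(\pi_t+q_t)\lesssim E_k(b\theta)+m. \tag{10}
$$

### B.3 Proof of Theorem 3.1

In the next two lemmas, $\theta$ is a unit vector, $\Psi=\Psi(\theta)$, $b>0$, $m=n_k/\max\{b,1\}$ and $E=E_k(b\theta)$. We write $\ell_M=\min\{\ell,3M\}$. The proofs are in Appendices C and D.

**Lemma B.2 (One-stage regret).** There is a constant $C_1$ with the following property. Suppose $m\ge\Psi^2L$. Let $w\in\mathcal W_k$ and $r=\|b\theta-w\|_\theta$. Let $M$ be a power of two with $C_1L(r+1)\le M\le T$. Then

$$
\sum_{t\in I_k}\big[\ell(z_t,y_t)-\ell_M(a_t,y_t)\big]\le-\frac E4+C\Big(ML+\frac{L^2r^2}M(E+m)+\Psi L^{3/2}r\sqrt{E+m}\Big).
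$$

**Lemma B.3 (Recovery of a center).** There is a constant $C_2\ge1$ with the following property. If $k<K$ and $m\ge C_2\Psi^2L^3$, then some $w\in\mathcal W_{k+1}$ satisfies

$$
\|w-b\theta\|_\theta\lesssim L\Big(\sqrt{\tfrac{E+1}m}+\tfrac Em\Big).
$$

*Proof of Theorem 3.1.* Write $u=B\theta$ with $\theta$ a unit vector and $B>0$. Set $\Psi=\Psi(\theta)$ and $\Lambda=C_2\Psi^2L^3$. We will choose a constant $\varepsilon\in(0,1/4]$ at the end. Until then, only constants written $C_\varepsilon$ may depend on it.

Let $M$ be the least power of two above $C_\varepsilon L^4$, for a sufficiently large $C_\varepsilon$. The learner loses at most $\ln(1+T)\le L$ per round. Hence (4) is immediate if $T<M$, and we assume $T\ge M$.

Let $k_0$ be the least $k$ with $n_k\ge2\Lambda$. The stages $k\le k_0$ contain at most $8\Lambda$ rounds, so they cost at most $8\Lambda L$.

*Choice of the length.* Fix $k$ with $k_0<k\le K$, and set

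$$
\mu=\varepsilon E_{k-1}(u)+\Lambda,\qquad b=\min\{B,\ n_{k-1}/\mu\},\qquad m=n_{k-1}/\max\{b,1\}.
$$

Since $E_{k-1}(u)\le2n_{k-1}$, we have $\mu\le n_{k-1}$. It follows that $m\ge\mu\ge\Lambda$.

If $b<B$, Lemma B.1(c) gives $\sum_{I_{k-1}\cup I_k}e^{-b|\langle x_t,\theta\rangle|}\lesssim\mu$. By (8) and the triangle inequality for $H$,

$$
\sum_{t\in I_k}\big[\ell_M(b\langle x_t,\theta\rangle,y_t)-\ell_M(\langle x_t,u\rangle,y_t)\big]\le C\mu, \tag{11}
$$

$$
E_{k-1}(b\theta)\le2E_{k-1}(u)+C\mu\lesssim\mu/\varepsilon,\qquad E_k(b\theta)\ge\tfrac12E_k(u)-C\mu. \tag{12}
$$

These bounds are trivial if $b=B$.

*One stage.* Apply Lemma B.3 to stage $k-1$. By (12) and $1\le\mu\le m$, there is $w\in\mathcal W_k$ with

$$
r=\|w-b\theta\|_\theta\lesssim(L/\varepsilon)\sqrt{\mu/m}\le L/\varepsilon .
$$

Write $E=E_k(b\theta)$. Then $r^2(E+2m)\lesssim(L/\varepsilon)^2(E+\mu)$. Lemma B.2 applies to stage $k$, with $2m$ in place of $m$, and gives

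$$
\begin{aligned}
\sum_{t\in I_k}\big[\ell(z_t,y_t)-\ell_M(b\langle x_t,\theta\rangle,y_t)\big]
&\le-\frac E4+C\Big(ML+\frac{L^4(E+\mu)}{\varepsilon^2M}+\frac{\Psi L^{5/2}}{\varepsilon}\sqrt{E+\mu}\Big)\\
&\le-\frac E4+\frac{E+\mu}8+C_\varepsilon\Psi^2L^5.
\end{aligned}
$$

The last step uses the choice of $M$ and Young's inequality. Adding (11) and using (12),

$$
\sum_{t\in I_k}\big[\ell(z_t,y_t)-\ell_M(\langle x_t,u\rangle,y_t)\big]\le-\frac{E_k(u)}{16}+C'\mu+C_\varepsilon\Psi^2L^5,
$$

where $C'$ does not depend on $\varepsilon$.

*Summation.* Choose $\varepsilon=\min\{1/4,1/(16C')\}$. The right side is then at most

$$
\tfrac1{16}\big(E_{k-1}(u)-E_k(u)\big)+C\Psi^2L^5 .
$$

Sum over $k>k_0$ and use $E_{k_0}(u)\le8\Lambda$. Since $3M\lesssim L^4$, this proves (4). ∎

### B.4 Proofs of Corollaries 3.1 and 3.2

The loss is convex in the forecast probability, and the function $z_t(\cdot)$ is independent of $(x_t,y_t)$. Thus $\mathbb E\,\ell(\bar z(x),y)\le\frac1T\mathbb E\sum_t\ell(z_t,y_t)$. Apply Theorem 3.1 with $\delta=1/T$, and bound the total loss by $TL$ off the event. This proves Corollary 3.1.

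Each mistake costs at least $\ln2$. Apply (4) to $Bu$ and let $B\to\infty$. The first sum on the right has limit at most $CL^4\,\mathrm{Err}(u)$, which proves Corollary 3.2. ∎

## C Deferred Proof of Lemma B.2

All sums over $t$ run over $I_k$.

**Step 1: the tests.** We have $e^a\le1+a+a^2$ for $|a|\le1$. So, for every $z$,

$$
\sigma(z)Q_\varphi(z,1)+\sigma(-z)Q_\varphi(z,0)\le1 .
$$

The same inequality holds for the weighted average $\bar Q=\sum W_\varphi Q_\varphi/\sum W_\varphi$.

In the first case of step 2 of Algorithm 1, $\max_y\bar Q(z_t,y)=\bar Q(z_t,1)\le1/\sigma(\ln T)=1+1/T$. The second case is symmetric. In the third case the smaller of the two values is at most $1$, and they differ by at most $1/T$.

Hence the total weight grows by a factor of at most $e$ during the stage. There are $O((d+T^3)\log T)$ tests, so each of them satisfies

$$
\sum_t\xi_t\varphi(x_t,z_t)\le\sum_tv_t\varphi(x_t,z_t)^2+CL. \tag{13}
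$$

Let $V=\sum_tv_t$. By (10), $V+L\lesssim E+m$. Take $1/\eta$ to be the least power of two above $C_0\sqrt{L(V+L)}$. This is at most $T$, because $T\ge C_1L$. By Lemma B.1(a), the coordinate tests with this $\eta$ are never clipped, and (13) yields

$$
\Big\|\sum_t\xi_tx_t\Big\|_\infty\lesssim\eta L^2V+\frac L\eta\lesssim L^{3/2}\sqrt{E+m}. \tag{14}
$$

**Step 2: a surrogate comparator.** Put $\Delta=b\theta-w$ and $\Delta_t=\langle x_t,\Delta\rangle$. Define

$$
g_t=M\,\mathrm{clip}\Big(\frac{\langle x_t,w\rangle-z_t}M\Big),\qquad f_t=z_t+g_t+\Delta_t,\qquad \tau_t=\psi(|\Delta_t|-M+\ln T).
$$

We claim that

$$
\ell(f_t,y_t)\le\ell_M(a_t,y_t)+\tau_t,\qquad H^2(f_t,a_t)\le2\tau_t. \tag{15}
$$

If no clipping occurs, then $f_t=a_t$. If $\langle x_t,w\rangle-z_t>M$, then $a_t\ge f_t\ge M-\ln T-|\Delta_t|$. This gives $\ell(f_t,0)\le\ell(a_t,0)$ and $\ell(f_t,1)=\psi(-f_t)\le\tau_t$. It also gives $H^2(f_t,a_t)\le2\sigma(-f_t)\le2\tau_t$. Clipping from below is symmetric. In every case $\ell(f_t,y_t)\le1+\ln T+M+|\Delta_t|\le3M+\tau_t$. This proves (15).

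Next let $o_t=(|\Delta_t|-C_0Lr)_+$. For $C_1$ large, $\tau_t\le\psi(o_t-M/2)$. This is at most $e^{-M/4}\le1/T$ if $o_t\le M/4$, and at most $2o_t\le8o_t^2/M$ otherwise. By Lemma B.1(a) and $m\ge\Psi^2L$,

$$
\sum_t\tau_t\lesssim1+\frac{\Psi^2L^3r^2}M\le1+\frac{L^2r^2m}M. \tag{16}
$$

**Step 3: regret against the surrogate.** Let $\mathcal D=\sum_tD(f_t,z_t)$. By (5),

$$
\sum_t[\ell(z_t,y_t)-\ell(f_t,y_t)]=\sum_t\xi_tg_t+\sum_t\xi_t\Delta_t-\mathcal D. \tag{17}
$$

If $|\Delta_t|<|g_t|/2$, then $|g_t|/2\le|f_t-z_t|\le3M/2$, and (6) gives $v_tg_t^2\le8M\,D(f_t,z_t)$. Otherwise $v_tg_t^2\le4v_t\Delta_t^2$. Apply (13) to the test with center $w$ and $\eta=1/M$, whose value is $g_t/(16M)$. Using (9) as well,

$$
\sum_t\xi_tg_t\le\frac1{16M}\sum_tv_tg_t^2+CML\le\frac{\mathcal D}2+C\frac{L^2r^2}M(E+m)+CML.
$$

By (14) and $\|\Delta\|_1\le\Psi r$,

$$
\sum_t\xi_t\Delta_t\lesssim\Psi L^{3/2}r\sqrt{E+m}.
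$$

By (15) and the triangle inequality, $\mathcal D\ge\sum_tH^2(z_t,f_t)\ge E/2-2\sum_t\tau_t$. Substituting these three bounds into (17), and then using (15) and (16), proves the lemma. ∎

## D Deferred Proof of Lemma B.3

Write $n=n_k$ and $A=L\big(\sqrt{(E+1)/m}+E/m\big)$. Note that $A\ge m^{-1/2}\ge n^{-1/2}$. We use a small constant $c_1$ and a large constant $C_3$. The constants hidden in Steps 1–3 do not depend on $c_1$, $C_2$ or $C_3$.

If $mA>c_1n$, the center $0$ suffices, because $\|b\theta\|_\theta=b\le n/m\le A/c_1$. So assume

$$
mA\le c_1n,\qquad\text{and hence}\qquad LE\le c_1n. \tag{18}
$$

By (2) and Lemma B.1(b), both $\|b\theta\|_1$ and $|\langle\nu,b\theta\rangle|$ are $\lesssim\Psi n/m$. They are therefore at most $n/2$ when $C_2$ is large. So the grid contains a pair $(R,\rho)$ for which $b\theta$ is feasible in (3) and $R\le\|b\theta\|_1+n^{-1/2}$.

Let $w$ be the corresponding center, and put $\Delta=w-b\theta$ and $r=\|\Delta\|_\Sigma$. The point $w$ is within $\ell_1$-distance $n^{-1/2}$ of the $\ell_1$-ball of radius $\|b\theta\|_1$. Definition 1 therefore gives $\|\Delta\|_1\le\Psi(r+2n^{-1/2})$. If $r\le C_3A$ we are done, so assume $r>C_3A$. Then

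$$
\|\Delta\|_1\le3\Psi r,\qquad|\langle\nu,\Delta\rangle|\le2n^{-1/2}\le2r/C_3,\qquad mAr\ge1. \tag{19}
$$

It remains to show that $r\lesssim A$. Write $\Delta_t=\langle x_t,\Delta\rangle$ and $\Delta=r(\alpha\theta+\beta\theta')$, where $(\theta,\theta')$ is orthonormal, $\beta\ge0$ and $\alpha^2+\beta^2=1$.

**Step 1: the basic inequality.** Since $\mathcal L_k(w)\le\mathcal L_k(b\theta)+1$,

$$
\sum_tD(a_t+\Delta_t,a_t)\le1+\sum_t(p_t-\sigma(a_t))\Delta_t .
$$

By (10), $|p_t-\sigma(a_t)|=|\pi_t-q_t|\le H_t(\sqrt{\pi_t}+\sqrt{q_t})$. Apply Cauchy–Schwarz, and then (9) with $\lambda_t=(\sqrt{\pi_t}+\sqrt{q_t})^2$. Together with (19), this gives

$$
\sum_tD(a_t+\Delta_t,a_t)\lesssim1+Lr\sqrt{E(E+m)}\lesssim mAr. \tag{20}
$$

**Step 2: the error is not radial when $b$ is large.** Apply Lemma B.1(d) with $h=c_0$ and the vector $-6\theta/c_0$. The probability there is at least $2c_0^3/3$, and each counted point has $\langle x_t,\theta\rangle\ge c_0/6$. For $C_2$ large, it follows that $\sum_t|\langle x_t,\theta\rangle|\ge c_2n$, where $c_2$ depends only on $c_0$.

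We have $|\langle x_t,\theta\rangle|q_t\le1/b$. Moreover, by Cauchy–Schwarz, (9), (18) and $\Psi^2L^2\le n$,

$$
\sum_t|\langle x_t,\theta\rangle|H_t^2\lesssim L\sqrt{E(E+\Psi^2L)}\lesssim\sqrt{c_1}\,n .
$$

Let $b_1=\max\{1,16/c_2\}$. If $b\ge b_1$ and $c_1$ is small, then (10) gives

$$
\langle\nu,\theta\rangle=\frac1n\sum_t|\langle x_t,\theta\rangle|(1-2\pi_t)\ge c_2-\frac4b-C\sqrt{c_1}\ge\frac{c_2}2 .
$$

By (2) and (19), $\|\beta\theta'\|_1\le4\Psi$. So Lemma B.1(b) gives $|\langle\nu,\beta\theta'\rangle|\lesssim\beta+\Psi\sqrt{L/n}$. Combining these bounds with (19),

$$
|\alpha|\lesssim\beta+C_2^{-1/2}+C_3^{-1}.
$$

For $C_2$ and $C_3$ large, this gives $|\alpha|\le C\beta+1/2$. Since $|\alpha|+\beta\ge1$, there is a constant $\beta_0\in(0,1]$, depending only on $c_0$, such that $\beta\ge\beta_0$ whenever $b\ge b_1$.

**Step 3: growth of the divergence.** Set $h_0=\beta_0c_0/4$ and $\gamma=h_0/6$. For $h\le h_0$, Assumption 1 gives probability at least $c_0^2h/6$ to the event

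$$
\mathcal R_h=\big\{h/3\le\langle x,\theta\rangle\le2h/3,\ \ -c_0\le\langle x,\theta'\rangle\le-c_0/2\big\}.
$$

*Case $b\ge b_1$.* Take $h=\min\{h_0,(1+\gamma r/2)/b\}$. Then $nh\ge h_0m\ge h_0C_2\Psi^2L^3$. On $\mathcal R_h$,

$$
\langle x,\Delta\rangle/r\le h_0-\beta_0c_0/2\le-2\gamma .
$$

Apply Lemma B.1(d) to $\Delta/(\gamma r)$, whose $\ell_1$-norm is at most $3\Psi/\gamma$. For $C_2$ large, there are $\gtrsim nh$ rounds with $0\le a_t\le1+\gamma r/2$ and $\Delta_t\le-\gamma r$. By (7) and $(1+r)\min\{r^2,r\}\ge r^2$,

$$
\sum_tD(a_t+\Delta_t,a_t)\gtrsim nh\min\{r^2,r\}\gtrsim\min\{mr^2,nr\}. \tag{21}
$$

*Case $b<b_1$.* Let $\Delta'$ be whichever of $\pm\Delta$ has a nonpositive component along $\theta$, and decompose $\Delta'$ as above. On the corresponding event $\mathcal R_{h_0}$,

$$
\langle x,\Delta'\rangle/r\le-|\alpha|h_0/3-\beta c_0/2\le-2\gamma .
$$

Lemma B.1(d) now gives $\gtrsim n$ rounds with $|a_t|\le b_1$ and $|\Delta_t|\ge\gamma r$. By (6), the sum of the divergences is $\gtrsim n\min\{r^2,r\}$. So the conclusion of (21) holds again.

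**Step 4.** By (20) and (21), $\min\{mr,n\}\le CmA$. For $c_1$ small, (18) makes the right side less than $n$. Hence $r\le CA$. ∎

## E Deferred Proof of Lemma B.1

Let $\mathcal B=\{x:\|x\|_\infty\le C_0L\}$. By Assumption 1, $\mathbb P(x\notin\mathcal B)\le\delta/(4T)$ for $C_0$ large. This gives the first claim in (a), with failure probability at most $\delta/4$.

**Parts (a) and (b).** Let $\Omega_i$ be the set of averages of $i$ signed coordinate vectors, so that $|\Omega_i|\le(2d)^i$. For fixed $\omega$ and $J\subset[T]$, Chernoff's bound gives

$$
\mathbb P\Big(\sum_{t\in J}|\langle x_t,\omega\rangle|>\frac{|J|+\lambda}{c_0}\|\omega\|_\Sigma\Big)\le e^{-\lambda}.
$$

By union bounds, both of the following hold with probability at least $1-\delta/4$:

- $\sum_{t\in J}|\langle x_t,\omega\rangle|\lesssim iL\|\omega\|_\Sigma$ for all $i$, all $J$ with $|J|=i$, and all $\omega\in\Omega_i$;
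- $\sum_{t\in I_k}|\langle x_t,\omega\rangle|\lesssim n_k\|\omega\|_\Sigma$ for all $k$ with $n_k\ge L$, and all $\omega\in\Omega_{\lceil n_k/L\rceil}$.

Given $\Delta\neq0$, draw $i$ coordinates independently with probabilities $|\Delta_j|/\|\Delta\|_1$. Let $\omega\in\Omega_i$ be the average of these coordinate vectors, signed as in $\Delta$. Then $\|\Delta\|_1\mathbb E\omega=\Delta$, and $\Sigma_{jj}\le1$ gives $\|\Delta\|_1\mathbb E\|\omega\|_\Sigma\le\|\Delta\|_\Sigma+\|\Delta\|_1/\sqrt i$.

Jensen's inequality and the second item prove (b). In the same way, the first item shows that the $i$-th largest of the numbers $|\langle x_t,\Delta\rangle|$ is at most $C_0L(\|\Delta\|_\Sigma+\|\Delta\|_1/\sqrt i)$, for $C_0$ large. Since $\sum_{i\le T}1/i\lesssim L$, this proves (a).

**A finite family of slabs.** Parts (c) and (d) are trivial if $\Psi^2>T$. By (2), we may thus assume that $\|\theta\|_1\le\sqrt T$ and $s:=\|\theta\|_0\le\Psi^2\le T$.

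Put $\varrho=1/(100T)$. The set of $s$-sparse unit vectors with $\ell_1$-norm at most $\sqrt T$ contains an $\ell_1$-net of radius $\varrho/(C_0L)$ and size $e^{O(sL)}$. The nearest net point $\bar\theta$ satisfies $|\langle x,\theta-\bar\theta\rangle|\le\varrho$ on $\mathcal B$. Consider the $e^{O(sL)}$ slabs

$$
G=\{x\in\mathcal B:\langle x,\bar\theta\rangle\in J\},
$$

where $\bar\theta$ is in the net and $J$ is an interval with endpoints in $\varrho\mathbb Z\cap[-2,2]$.

Let $\chi(a)=\min\{1,(-a-1)_+\}$. For an integer $R\le T$, define

$$
Z=\sup_{\|\Delta\|_1\le R}\sum_{t\in I_k}\Big(\mathbb E\big[\mathbf 1_G(x)\chi(\langle x,\Delta\rangle)\big]-\mathbf 1_G(x_t)\chi(\langle x_t,\Delta\rangle)\Big).
$$

The function $\chi$ is $1$-Lipschitz and vanishes at $0$. With independent random signs $\zeta_t$, symmetrization and contraction (Ledoux & Talagrand, 1991) give

$$
\mathbb EZ\lesssim R\,\mathbb E\Big\|\sum_{t\in I_k}\zeta_t\mathbf 1_G(x_t)x_t\Big\|_\infty\lesssim R\sqrt{n\mathbb P(G)L^3}.
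$$

The summands of $Z$ are centered, bounded by $1$, and have variance at most $\mathbb P(G)$. Bousquet's (2002) inequality therefore gives $Z\le2\mathbb EZ+\sqrt{2\lambda n\mathbb P(G)}+2\lambda$ with probability at least $1-e^{-\lambda}$.

Take $\lambda=CsL$, and apply Bernstein's inequality to the number of points in $G$. A union bound over $s,k,R,G$ shows that, with probability at least $1-\delta/2$,

$$
\#\{t\in I_k:x_t\in G\}\lesssim n\mathbb P(G)+sL,\qquad Z\lesssim(R+\sqrt s)\sqrt{n\mathbb P(G)L^3}+sL. \tag{22}
$$

**Part (c).** Let $N(h)=\#\{t\in I_k:|\langle x_t,\theta\rangle|\le h\}$. For $h\le1$, take the smallest grid interval $J$ containing $[-h-\varrho,h+\varrho]$. Then $\mathbb P(G)\le(h+2\varrho)/c_0$, and (22) gives $N(h)\lesssim nh+\Psi^2L$. For $h>1$ this bound is trivial. The claim follows from

$$
\sum_{t\in I_k}e^{-b|\langle x_t,\theta\rangle|}=\int_0^\infty be^{-bh}N(h)\,dh .
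$$

**Part (d).** If $h<1/n$ or $\|\Delta\|_1>T$, the claimed lower bound is negative for $C$ large. Otherwise take the smallest grid interval $J$ containing $[h/3-\varrho,2h/3+\varrho]$. Since $h\ge100\varrho$,

$$
\mathcal B\cap\{h/3\le\langle x,\theta\rangle\le2h/3\}\subset G\subset\{0\le\langle x,\theta\rangle\le h\}.
$$

In particular, $\mathbb P(G)\le h/c_0$. We also have $\mathbf 1\{a\le-2\}\le\chi(a)\le\mathbf 1\{a\le-1\}$ and $n\mathbb P(x\notin\mathcal B)\le1$. The claim follows from (22) with $R=\lceil\|\Delta\|_1\rceil$. ∎

## F Proof of Proposition 3.1

**Part 1.** Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Let $U$ have one entry $\pm1$ in each block, with uniform position and sign. It takes $N=(2\lfloor d/s\rfloor)^s\ge(d/s)^s$ values. Set $y_t=\mathbf 1\{\langle x_t,U\rangle>0\}$. The loss of $BU$ tends to $0$ almost surely as $B\to\infty$.

Two distinct values of $U$ have cosine at most $1-1/s$, so their angle is at least $\sqrt{2/s}$. They label all $T$ points identically with probability at most $\exp(-T\sqrt{2/s}/\pi)\le1/N$. Hence two independent copies of $U$ give the same labels with probability at most $2/N$.

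The expected loss of any algorithm is at least the conditional entropy of the labels given the features. By Jensen's inequality, that entropy is at least $-\ln(2/N)$. This proves the claim.

**Part 2.** The adversary sets $y_t=\mathbf 1\{x_{t,1}>0\}$, with one exception. In the first round with $|x_{t,1}|\le1$ and $|z_t|\ge4\sqrt T$, it picks the label that disagrees with the sign of $z_t$. Let $\mathcal F$ be the event that such a round occurs, and let $P=\mathbb P(\mathcal F)$.

If $\|w_t\|_2\ge8\sqrt T$, the two conditions hold with conditional probability at least $1/4$. So the expected number of such rounds, up to and including the exceptional one, is at most $4$. The expected number of rounds with $\|w_t\|_2<8\sqrt T$ is therefore at least $T(1-P)-4$. In each of them, $\psi(-|z_t|)$ has conditional expectation at least $c/\sqrt T$. Thus the learner's expected loss is at least

$$
4P\sqrt T+c\,\frac{T(1-P)-4}{\sqrt T}.
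$$

Off $\mathcal F$, the infimum of the loss over $1$-sparse comparators is $0$ almost surely. On $\mathcal F$, the vector $(\sqrt T,0,\dots,0)$ loses at most $\sqrt T+S$, where $S=\sum_t\psi(-\sqrt T|x_{t,1}|)$. Since $\mathrm{Var}\,S\le\mathbb ES\le\sqrt T$, we have $\mathbb E[\mathbf 1_{\mathcal F}S]\le P\sqrt T+T^{1/4}$.

The expected regret is therefore at least $2P\sqrt T+c(1-P)\sqrt T-T^{1/4}-4c$, which is $\Omega(\sqrt T)$. ∎
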